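\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\zn}{\mathbf{z}_{\mathbf{n}}}
\newcommand{\hx}{\mathbf{h}_{\mathbf{x}}}
\newcommand{\hy}{\mathbf{h}_{\mathbf{y}}}
\newcommand{\dz}{\,\mathrm{d}\mathbf{z}}
\newcommand{\Err}{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of the LUD-MSR Error Bound via Density Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{This paper gives a short proof of the main theorem of Zou, Zhang, Shen and Bao on learning a joint distribution from unpaired data. Their theorem bounds the Kullback--Leibler error of the LUD-MSR model by two likelihood terms and three discrepancies between latent distributions. We observe that its hypotheses make each cross-domain likelihood at least a fixed multiple of the corresponding reconstruction likelihood. Taking logarithms proves the theorem without comparing any latent distributions. The same argument shows that the three discrepancies can be removed from the bound, and the resulting additive constant is optimal.}
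\end{abstract}

\section{Introduction}
Many restoration tasks provide samples of clean data $\x\sim q_X$ and of degraded data $\y\sim q_Y$, but no matched pairs. Since two marginals do not determine the joint distribution $q_{X,Y}$, every guarantee for a model trained on such data rests on additional assumptions. A short proof of such a guarantee helps to identify what those assumptions contribute.

Zou, Zhang, Shen and Bao~\cite{zou} introduced LUD-MSR, a latent-variable model that links the two domains through auxiliary representations $\hx$ and $\hy$. Their main result~\cite[Theorem~1]{zou} bounds its distribution approximation error under a tail-equivalence condition and a boundedness condition. The proof passes through a chain of estimates. A difference of log-densities is bounded by a difference of densities, and H\"older's inequality bounds the latter by an $L^1$ distance in latent space. The triangle inequality splits this distance, and the inequalities of Pinsker and Jensen convert one part into a divergence.

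We show that this entire chain can be omitted. Where $p(\y|\x)$ is small, tail equivalence bounds the ratio $p(\y|\hy)/p(\y|\x)$. Elsewhere, the denominator is bounded below and the numerator is bounded above. The ratio is therefore bounded almost surely, and the theorem follows. The contributions of this paper are the following.

\noindent\textbf{(i)} We prove \cite[Theorem~1]{zou} from this one observation and the definition of the divergence. The hypotheses are unchanged, and the conclusion holds even with three of its five terms deleted.

\noindent\textbf{(ii)} We determine the constants. Our additive constant is optimal for the two-term bound, and a small modification of the proof recovers the explicit five-term estimate of~\cite{zou} with its latent coefficients halved.

The comparison of representation classes in~\cite[Section~4]{zou} is a separate question and is not treated here.

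\section{Related Works}
\noindent\textbf{Unpaired joint distribution modeling.}
LUD-VAE~\cite{zheng} separates a joint evidence lower bound into two marginal objectives by requiring paired samples to have the same latent posterior. LUD-MSR~\cite{zou} allows this inference invariance to fail and includes the defect in its error bound. LUD-DIF~\cite{bao} later analyzed a diffusion model under a different, weak-coupling hypothesis. The closest work is~\cite{zou}, which contains the only earlier proof of the theorem known to us. We take from it the model, the assumptions, the case distinction at the threshold $\varepsilon_0$, and the separation of the conditional entropy from the divergence.

\noindent\textbf{Bounded likelihood ratios.}
It is classical that a bound on the ratio of two densities gives an additive bound on the difference of their logarithmic losses. This is the interpretation of the R\'enyi divergence of order $\infty$ as worst-case regret~\cite{erven}. Bounded ratios also underlie reverse Pinsker inequalities~\cite{sason}. We claim no novelty for this principle. Our observation is that the two hypotheses of~\cite{zou}, used together, already supply such a bound.

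\section{Methodology}
We first recall the model and the bound to be proved, and then give the proof.

Let $\x,\y\in\mathbb{R}^K$. Unmarked expectations and almost sure statements refer to $(\x,\y)\sim q_{X,Y}$. As in the proof in~\cite{zou}, the conditional densities exist and the conditional entropies
\[
H(Y|X)=-\E\log q_{Y|X}(\y|\x),\qquad H(X|Y)=-\E\log q_{X|Y}(\x|\y)
\]
are finite constants. We denote their sum by $H$.

\subsection{The LUD-MSR Model}
The model consists of representations $\hx=h(\x)$ and $\hy=h(\y)$, inference densities $q(\z|\uu)$ for $\uu\in\{\x,\y,\hx,\hy\}$, and two decoder densities
\[
p(\x|\z)\qquad\text{and}\qquad \varphi(\z;\y)=\E_{p(\zn|\z)}\,p(\y|\z,\zn).
\]
Here $\z$ is the latent variable shared by the two domains, and $\zn$ is specific to $\y$. Each likelihood is an average of a decoder:
\begin{equation}
\label{eq:averages}
\begin{aligned}
p(\y|\uu)&=\int\varphi(\z;\y)\,q(\z|\uu)\dz, &&\uu\in\{\x,\hy\},\\
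p(\x|\uu)&=\int p(\x|\z)\,q(\z|\uu)\dz, &&\uu\in\{\y,\hx\}.
\end{aligned}
\end{equation}
The generated joint densities are $p_{X\to Y}=q_X(\x)p(\y|\x)$ and $p_{Y\to X}=q_Y(\y)p(\x|\y)$, and their total error is
\[
\Err=\KL(q_{X,Y}\|p_{X\to Y})+\KL(q_{X,Y}\|p_{Y\to X}).
\]
The next assumption is \cite[Assumption~1]{zou}, with a name given to the bound in part (ii).

\begin{assumption}
\label{ass}
There are constants $\varepsilon_0,\eta,M>0$ for which the following hold almost surely.

\noindent (i) For both $(a,b)=(p(\y|\hy),p(\y|\x))$ and $(a,b)=(p(\x|\hx),p(\x|\y))$,
\[
\e^{-\eta}\le b/a\le\e^{\eta}\quad\text{whenever}\quad\min\{a,b\}\le\varepsilon_0.
\]
(ii) $\|\varphi(\cdot\,;\y)\|_\infty\le M$ and $\|p(\x|\,\cdot)\|_\infty\le M$.
\end{assumption}

Define the reconstruction loss and the three latent discrepancies by
\begin{align*}
L&=-\E\log p(\x|\hx)-\E\log p(\y|\hy), &
\delta_{\mathrm{inv}}&=\E\|q(\z|\hx)-q(\z|\hy)\|_1,\\
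\delta_X&=\E\,\KL(q(\z|\x)\|q(\z|\hx)), &
\delta_Y&=\E\,\KL(q(\z|\y)\|q(\z|\hy)).
\end{align*}
Under Assumption~\ref{ass}, the averages in~\eqref{eq:averages} are at most $M$, so $L$ is well defined in $[-2\log M,\infty]$. In this notation, \cite[Theorem~1]{zou} states that Assumption~\ref{ass} implies
\begin{equation}
\label{eq:target}
\Err\lesssim R,\qquad\text{where}\quad R=L+\sqrt{\delta_X}+\sqrt{\delta_Y}+\delta_{\mathrm{inv}}.
\end{equation}

\begin{remark}
The symbol $\lesssim$ is defined in~\cite{zou} as inequality up to a positive factor, while the proof there also discards the additive constant $2\eta-H$. We treat both readings. The bound with an additive constant is proved in full generality. The purely multiplicative bound is proved whenever $R>0$, which always holds for the architecture of~\cite{zou}. It is false when $R<0$, a case that Assumption~\ref{ass} alone does not exclude (Proposition~\ref{prop:sharp}).
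\end{remark}

\subsection{The Distribution Approximation Error}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass} hold, and set $\kappa=\max\{\eta,\log(M/\varepsilon_0)\}$ and $C_0=2\kappa-H$. Then
\begin{equation}
\label{eq:main}
\Err\le L+C_0\le R+C_0.
\end{equation}
In particular, $\Err\le(1+|C_0|/r)\,R$ whenever $R\ge r>0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a=p(\y|\hy)$ and $b=p(\y|\x)$. Since $a$ is an average of $\varphi(\cdot\,;\y)$, we have $a\le M$. If $b>\varepsilon_0$, then $a/b\le M/\varepsilon_0$. If $b\le\varepsilon_0$, then $a/b\le\e^\eta$ by Assumption~\ref{ass}(i). Hence $a\le\e^\kappa b$ almost surely, and
\begin{equation}
\label{eq:oneway}
\KL(q_{X,Y}\|p_{X\to Y})=\E\log\frac{q_{Y|X}(\y|\x)}{b}\le-H(Y|X)-\E\log a+\kappa.
\end{equation}
The same argument applies to $p_{Y\to X}$ with $a=p(\x|\hx)$ and $b=p(\x|\y)$. Adding the two bounds gives~\eqref{eq:main}, because $L\le R$. The last claim follows from $C_0\le|C_0|R/r$.
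\end{proof}

\begin{remark}
The decoders in~\cite[Appendix~A]{zou} are Gaussian with identity covariance. Thus one may take $M=(2\pi)^{-K/2}$, and $R\ge L\ge K\log(2\pi)$. With $r=K\log(2\pi)$, Theorem~\ref{thm:main} gives~\eqref{eq:target} with no additive constant. The factor depends only on $\eta$, $\varepsilon_0$, $K$ and $H$, so it is uniform over all representations and network weights that satisfy Assumption~\ref{ass} with these constants.
\end{remark}

\noindent\textbf{The loss function.}
The training loss in~\cite[Eq.~(14)]{zou} is a sum of negative evidence lower bounds and is therefore at least $L$. By~\eqref{eq:main}, this loss alone controls $\Err$ up to $C_0$. There is no conflict with the ill-posedness of unpaired learning. Assumption~\ref{ass}(i) is a condition on true pairs, so information about the coupling enters through $\eta$ and $\varepsilon_0$.

\section{Theoretical Analysis of the Constants}
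The proof of~\eqref{eq:target} is complete, and this section concerns only the constants hidden in it. When the latent discrepancies are small, it can be preferable to keep them and have $\eta$ in place of $\kappa$, as in the estimates inside the proof in~\cite{zou}. For this it suffices to refine the step $a\le M$.

\begin{proposition}
\label{prop:explicit}
Under Assumption~\ref{ass},
\begin{equation}
\label{eq:explicit}
\Err\le L-H+2\eta+\frac{M}{2\varepsilon_0}\Big(\sqrt{2\delta_X}+\sqrt{2\delta_Y}+2\delta_{\mathrm{inv}}\Big).
\end{equation}
\end{proposition}

Appendix~\ref{app:explicit} contains the proof. Adding the last two displays of the proof of \cite[Theorem~1]{zou} and bounding the decoder norms by $M$ gives~\eqref{eq:explicit} with $M/\varepsilon_0$ in place of $M/(2\varepsilon_0)$. That explicit estimate is thus recovered as well.

We next show that the constant in Theorem~\ref{thm:main} cannot be lowered, and that its last claim needs a sign condition.

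\begin{proposition}
\label{prop:sharp}
Let $\varepsilon_0,\eta,M>0$ and $t\in(\e^{-\kappa},1]$. There are a distribution $q_{X,Y}$ and a model with $K=1$ that satisfy Assumption~\ref{ass} and have
\[
L=H=-2\log M,\qquad \Err=-2\log t.
\]
For $t=1$, all three latent discrepancies vanish.
\end{proposition}

The construction appears in Appendix~\ref{app:sharp}. As $t\downarrow\e^{-\kappa}$, we have $\Err-L+H\to2\kappa$, so $2\kappa$ is optimal in the first inequality of~\eqref{eq:main}. For $t=1$ and $M>1$, we have $R<0=\Err$. Hence no argument can derive the purely multiplicative reading of~\eqref{eq:target} from Assumption~\ref{ass} alone.

\section{Conclusion}
Tail equivalence and bounded decoders together give the pointwise inequality $p(\y|\hy)\le\e^\kappa p(\y|\x)$ and its counterpart for $\x$. The LUD-MSR error bound follows by taking logarithms and expectations. Comparisons in latent space can refine the constant, but the theorem does not require them.

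\appendix

\section{Proof of Proposition~\ref{prop:explicit}}
\label{app:explicit}
We use Pinsker's inequality: $\|\mu-\nu\|_1\le\sqrt{2\KL(\mu\|\nu)}$ for probability densities $\mu$ and $\nu$ \cite[Theorem~31]{erven}. The latent comparison below follows~\cite{zou}, in one-sided form. The ratio estimate is analogous to~\cite[Eq.~(57)]{sason}.

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Let $a=p(\y|\hy)$, $b=p(\y|\x)$ and
\[
\tau=\int\big(q(\z|\hy)-q(\z|\x)\big)_+\dz=\tfrac12\|q(\z|\hy)-q(\z|\x)\|_1.
\]
Since $0\le\varphi\le M$, equation~\eqref{eq:averages} gives $a\le b+M\tau$. If $b>\varepsilon_0$, then $a/b\le1+M\tau/\varepsilon_0\le\e^{M\tau/\varepsilon_0}$. Otherwise $a/b\le\e^\eta$, as before. Thus~\eqref{eq:oneway} holds with $\eta+M\E\tau/\varepsilon_0$ in place of $\kappa$. The triangle inequality, Pinsker's inequality and concavity of the square root give
\[
2\E\tau\le\E\|q(\z|\x)-q(\z|\hx)\|_1+\delta_{\mathrm{inv}}\le\sqrt{2\delta_X}+\delta_{\mathrm{inv}}.
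\]
The other direction is identical, with $\delta_Y$ in place of $\delta_X$. Adding the two bounds proves~\eqref{eq:explicit}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\x$ and $\y$ be independent and uniform on $[0,1/M]$, so that $H=-2\log M$. Take $h\equiv-1$ and $\z\in\mathbb{R}$. Let both decoders be uniform on $[0,1/M]$ when $\z>0$ and uniform on $(1/M,2/M]$ otherwise, with no dependence on $\zn$. Let $q(\z|\uu)$ be uniform on $[0,1]$ when $\uu=-1$ and uniform on $[t-1,t]$ otherwise. By~\eqref{eq:averages}, almost surely
\[
p(\y|\hy)=p(\x|\hx)=M,\qquad p(\y|\x)=p(\x|\y)=tM.
\]
Hence $L=-2\log M$ and $\Err=-2\log t$, and Assumption~\ref{ass}(ii) holds by construction.

Since $t>\e^{-\kappa}=\min\{\e^{-\eta},\varepsilon_0/M\}$, either $\e^{-\eta}<t\le1$ or $tM>\varepsilon_0$. In the first case, the ratio bounds in Assumption~\ref{ass}(i) hold. In the second, all four likelihoods exceed $\varepsilon_0$ and the condition is vacuous. Finally, all inference densities coincide when $t=1$, so $\delta_X=\delta_Y=\delta_{\mathrm{inv}}=0$.
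\end{proof}

\end{document}
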